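# Estimation of the decay exponent of a density at the unknown boundary of its support

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on $\mathbb R^d$ vanishes like a power $\alpha\ge0$ of the distance to the unknown boundary of its support. We determine the minimax rate for estimating $\alpha$, up to a factor $n^{o(1)}$, when the boundary is the graph of a Hölder function of order $\gamma\geq1$ and the power law satisfies a second order condition. There are three regimes. In the first, not knowing the boundary costs nothing. In the second, the rate is set by the accuracy with which the boundary can be located. In the third, where we also assume bounds on finitely many derivatives of the remainder, close pairs of observations reveal the density at depths far below that accuracy. For compact $\mathcal C^2$ supports with a uniform rolling radius, a Lipschitz prefactor and $\alpha\le1$, the optimal exponent is $1/(3+\alpha)$ when $d\le5$ and $(3d+3+8\alpha)/((d+1+2\alpha)(d+4+4\alpha))$ when $d\ge5$.

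*AMS subject classifications:* 62G05, 62G32, 62C20.

*Keywords and phrases:* support estimation, non-sharp boundary, tail index, minimax rate.

## 1. Introduction

The accuracy with which a sample of size $n$ determines the support $S$ of its density $f$ depends on how fast $f$ vanishes at $\partial S$. The usual hypothesis is $f\ge f_0\,d(\cdot,\partial S)^\alpha$. Härdle, Park and Tsybakov [10] found the corresponding optimal rate in the plane. For $\mathcal C^2$ boundaries in any dimension, Aaron [2] obtained the rate $(\ln n/n)^{2/(d+1+2\alpha)}$ with a restricted Delaunay polyhedron (see [1] for manifolds, with $\alpha=0$). She noted that this rate involves an unknown $\alpha$ for which she knew no estimator. We ask how well $\alpha$ can be estimated.

If $S$ were known, $1+\alpha$ would be the tail index of the distances to the boundary. When the power law holds at depth $v$ with relative error $O(v^\beta)$, the optimal rate is then $n^{-\beta/(1+\alpha+2\beta)}$, by Hall and Welsh [9]. On the line, an unknown endpoint adds one nuisance parameter [6]. In higher dimension it adds a whole function. Local estimators of a possibly varying exponent appear in [7] and [11] as a step towards estimating the boundary. Regression with one-sided errors is studied in [8], and its residuals in [5]. To our knowledge, the optimal rate for $\alpha$ with an unknown nonparametric boundary has not been determined.

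We use two estimators, which we describe in coordinates where the boundary is a graph. The observations $(X_i,Y_i)$ belong to $I\times\mathbb R$, with $I=[0,1]^{d-1}$, and lie above an unknown *frontier* $g$. Given an estimate $\hat g$ computed from other observations, put $V_i=Y_i-\hat g(X_i)$. The error in $\hat g$ is removed by Richardson extrapolation. For $K\ge1$ let
$$\nabla_KF(s)=\frac{\sum_{j=0}^K(-1)^j\binom Kj F((j+1)s)}{\sum_{j=0}^K(-1)^j\binom Kj\ln(j+1)}.$$
The denominator is nonzero, since the $K$th derivative of $\ln$ has constant sign. This operator annihilates polynomials of degree less than $K$, and $\nabla_K\ln=1$.

**Definition 1 (the Laplace estimator).** For a cube $Q\subset I$ set
$$T_Q(s)=\frac1n\sum_i\mathbf 1\{X_i\in Q,\ V_i\le 1/2\}\,e^{-sV_i},\qquad \hat\alpha_1=-1-\nabla_K\ln T_I(s).$$

**Definition 2 (the pair estimator).** Fix a smooth $\chi_0:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Fix a nonzero $\varphi\in\mathcal C_c^\infty(-1,1)$ whose moments of order less than $M$ vanish. For $E,h>0$, put $w(v)=\chi_0(|v|/(2E))$ and $\varphi_s(v)=s\varphi(sv)$, and cut $I$ into cubes of side $h$. Set
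$$k_s(x,v;x',v')=\mathbf 1\{x,x'\text{ in the same cube}\}\,w(v)w(v')\int\varphi_s(t-v)\varphi_s(t-v')\,dt,$$
$$U(s)=\frac1{n(n-1)}\sum_{i\ne j}k_s(X_i,V_i;X_j,V_j),\qquad\hat\alpha_2=-\tfrac12\big(1+\nabla_K\ln U(s)\big).$$

The second estimator needs the error of $\hat g$ only to be nearly constant on each small cube. That error may be much larger than the depth $1/s$ under examination.

We prove that, under the hypotheses of Section 2, one of these estimators attains the optimal exponent. The lower bound hides a change of $\alpha$ behind a frontier with random local heights and slopes.

Several ingredients have antecedents. Reading an exponent from wavelet energies is classical [3]. Close pairs are used to remove a nonparametric mean in variance estimation [13, 14]. Comparing randomly shifted signals through their moment tensors is the method of [4].

Section 2 gives the notations and hypotheses, Section 3 the results and Section 4 the proofs.

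## 2. Notations, definitions and hypotheses

### 2.1. Notations and definitions

We fix $d\ge2$, $\beta>0$, $\gamma\ge1$, $A>0$, $L\ge3$ and an integer $J\ge0$. Estimators may depend on these quantities, but not on $\alpha\in[0,A]$. We write $D=d-1$ and $\langle\omega\rangle=1+|\omega|$. Put
$$\kappa=\frac{d-1}\gamma,\qquad\sigma=\frac{\beta(\alpha-1)_+}{1+\beta},$$
$$\theta_0=\frac1{1+\alpha+2\beta},\qquad\theta_1=\frac1{\kappa+1+\alpha-\sigma},\qquad\theta_2=\theta_1\Big(1+\frac{\kappa-2\beta-2\sigma}{d+2+4\alpha+2\beta}\Big).$$
Equivalently, $\theta_2$ is given by
$$(d+2+4\alpha+2\beta)\,\theta_2=2+(d+2\alpha-\kappa)\,\theta_1.\tag{1}$$
The optimal rate will be $n^{-\beta\theta}$, where
$$\theta=\theta(\alpha)=\begin{cases}\theta_0&\text{if }\kappa\le2\beta+\sigma,\\ \theta_1&\text{if }2\beta+\sigma\le\kappa\le2\beta+2\sigma,\\ \theta_2&\text{if }\kappa\ge2\beta+2\sigma.\end{cases}\tag{2}$$
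Since $\theta_0/\theta_1=1+(\kappa-2\beta-\sigma)/(1+\alpha+2\beta)$, we have $\theta=\max(\theta_1,\theta_2)<\theta_0$ whenever $\kappa>2\beta+\sigma$.

Let $\mathcal G$ be the ball of radius $L$ in the Hölder space of order $\gamma$ on $I$. For integer $\gamma$, this means that the derivatives of order $\gamma-1$ are Lipschitz. The Landau–Kolmogorov interpolation inequality gives
$$\operatorname{Lip}(g-g')\le C\|g-g'\|_\infty^{1-1/\gamma},\qquad g,g'\in\mathcal G.\tag{3}$$

### 2.2. Hypotheses

**Definition 3.** The class $\mathcal F_\alpha$ consists of the densities $f(x,y)=p(x,y-g(x))$ on $I\times\mathbb R$ such that $g\in\mathcal G$, $p(x,v)=0$ for $v\le0$, and for $0<v\le1$,
$$p(x,v)=b(x)v^\alpha+R(x,v),\qquad L^{-1}\le b\le L,\qquad|\partial_v^jR(x,v)|\le Lv^{\alpha+\beta-j}\quad(0\le j\le J).$$

Derivatives are understood in the weak sense, and $b$ and $R$ need only be measurable in $x$. For $J=0$ this is the condition of Hall and Welsh. The upper bound requires
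$$(\theta-\theta_1)_+\,(2\alpha+2\beta+1-2J)\le\beta\theta.\tag{H}$$
In the first two regimes, (H) holds for every $J\geq 0$. It holds in all regimes if $J\ge A+\beta+1/2$.

We also consider the geometric setting of [2].

**Definition 4.** The class $\mathcal S_\alpha$ consists of the densities $f(x)=f_0(x)\,d(x,\partial S)^\alpha\,\mathbf 1_S(x)$ on $\mathbb R^d$ such that:

- $S$ is compact with $\mathcal C^2$ boundary, and a ball of radius $1/L$ rolls freely inside and outside $S$;
- $f_0$ is $L$-Lipschitz, with $L^{-1}\le f_0\le L$.

## 3. Properties of the estimators

### 3.1. About the optimal rate

**Theorem 1.** *For every $\eta>0$ there is an estimator $\hat\alpha$ such that*
$$\mathbb P_f\big(|\hat\alpha-\alpha|>n^{-\beta\theta(\alpha)+\eta}\big)\to0,$$
*uniformly over $\alpha\in[0,A]$ satisfying* (H) *and over $f\in\mathcal F_\alpha$. On any compact set of values of $\alpha$ on which $\kappa<2\beta+\sigma$, the estimator can be chosen so that $\hat\alpha-\alpha=O_{\mathbb P}(n^{-\beta\theta_0})$ uniformly.*

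**Theorem 2.** *Let $\alpha\in[0,A]$ and $\eta>0$, with $J$ arbitrary. Let $\Delta=n^{-\beta\theta(\alpha)-\eta}$, or let $0<\Delta=o(n^{-\beta\theta_0})$. Then every sequence of tests $\psi_n$ satisfies*
$$\sup_{f\in\mathcal F_\alpha}\mathbb P_f(\psi_n=1)+\sup_{f\in\mathcal F_{\alpha+\Delta}}\mathbb P_f(\psi_n=0)\ge1-o(1).$$
*Hence every estimator errs by at least $\Delta/2$, with probability at least $1/2-o(1)$, for some density in $\mathcal F_\alpha\cup\mathcal F_{\alpha+\Delta}$.*

In particular, for every $J$, the exponent available with a known frontier remains attainable if and only if $\kappa\le2\beta+\sigma$. For $\alpha\le1$ this condition reads $d-1\le2\beta\gamma$.

### 3.2. About compact supports

**Theorem 3.** *Let $L\ge L_0(d,A)$, and define $\theta$ by* (2) *with $\beta=1$ and $\gamma=2$. Theorem 2 holds for the classes $\mathcal S_\alpha$. So does Theorem 1, with* (H) *replaced by*
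$$(\alpha-1)d\le2\alpha^2+7\alpha+4.\tag{4}$$
*Condition* (4) *holds if $\alpha\le1$ or if $d\le21$. For $\alpha\le1$ the optimal rate is therefore $n^{-\theta+o(1)}$, with*
$$\theta=\frac1{3+\alpha}\quad(d\le5),\qquad\theta=\frac{3d+3+8\alpha}{(d+1+2\alpha)(d+4+4\alpha)}\quad(d\ge5).$$

### 3.3. A remark about resolution

The number $\theta_1$ is the optimal exponent for estimating the frontier in the uniform norm (Lemma 3 and the end of Section 4.2). For $\alpha>1$ it improves on the exponent of hull estimators, because deeper observations become informative. In low dimension this phenomenon is known from [6, 7].

Examining the density at depth $u$ produces a bias of order $u^\beta$. In the third regime the optimal depth $n^{-\theta_2}$ is smaller, by a power of $n$, than the unavoidable uncertainty $n^{-\theta_1}$ about the frontier. By comparison, treating the residuals as true depths (the case $K=1$ of Definition 1) gives only the bias bound $u^\beta+n^{-\theta_1+o(1)}/u$.

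## 4. Proofs

Theorems 1, 2 and 3 are proved in Sections 4.1, 4.2 and 4.3. Lemmas 1, 2 and 5 are proved in Section 4.4. Constants $c,C$ may depend on the fixed parameters and on $\eta,K,M$, but not on $n$ or $f$.

### 4.1. Proof of Theorem 1

We write w.h.p. for "with probability tending to one, uniformly in $\alpha$ and $f$". Split the sample into a bounded number of equal blocks. Each step uses a fresh block and is analysed conditionally on the earlier ones. This changes $n$ only by a constant factor. We take $\eta$ small and put $\varepsilon=n^{-\theta_1}$ and $r=g-\hat g$.

#### 4.1.1. First part: locating the frontier

**Lemma 1.** *There is an estimator $\hat g\in\mathcal G$, not depending on $\alpha$, such that w.h.p.*
$$\|r\|_\infty\le E_0:=C(\ln n/n)^{1/(\kappa+1+\alpha)}.$$

**Lemma 2.** *Fix $\hat g\in\mathcal G$ with $\|r\|_\infty\le E$, and a cube $Q\subset I$. There are coefficients $c_{Q,j}$ with the following properties. For $j\ge1$, $|c_{Q,j}|\le2(2E)^j$, and $-c_{Q,1}$ is a weighted average of $r$ over $Q$. If $s,\nu\ge1$, $sE\le1/4$ and*
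$$\Xi:=s^{-\beta}+\big(\nu s^{1+\alpha}/(n|Q|)\big)^{1/2}\le c,$$
*then with probability at least $1-2e^{-\nu}$,*
$$\ln T_Q(s)=-(1+\alpha)\ln s+\sum_{j\ge0}c_{Q,j}s^j+O(\Xi).$$

We first deal with tuning. Take $\hat g$ from Lemma 1 and $s=n^{1/(2\kappa+2+2A)}$. Let $\tilde\alpha$ be $\log_2(T_I(s)/T_I(2s))-1$, clipped to $[0,A]$. By Lemma 2, $|\tilde\alpha-\alpha|\le n^{-c}$ w.h.p.

All tuning parameters below are powers of $n$ whose exponents are Lipschitz in $\alpha$. We compute them, and choose between cases, using $\tilde\alpha$. Every relation between powers of $n$ used below then holds up to a factor $1+o(1)$, which suffices. We may therefore describe the tuning as if $\alpha$ were known.

**Lemma 3.** *There is an estimator $\hat g\in\mathcal G$ with $\|r\|_\infty\le n^\eta\varepsilon$ w.h.p.*

*Proof.* For $\alpha\le1$ use Lemma 1. For $\alpha>1$, put $s=\varepsilon^{-1/(1+\beta)}$ and cut $I$ into cubes $Q$ with side of order $\varepsilon^{1/\gamma}$. The definition of $\theta_1$ gives
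$$s=n^{1/((1+\beta)\kappa+1+\alpha+2\beta)},\qquad n|Q|s^{-1-\alpha}\asymp s^{2\beta},\qquad sE_0\le n^{-c}.$$
Suppose that $\|r\|_\infty\le E\le E_0$. By Lemma 2 with $\nu=C\ln n$, w.h.p. every cube satisfies
$$s^{-1}\big(\ln T_Q(s)-2\ln T_Q(2s)+\ln T_Q(4s)\big)=c_{Q,1}+O\big(sE^2+\varepsilon\sqrt{\ln n}\big).$$
Subtract the left side from $\hat g$ on $Q$. Then replace the result by a nearest element of $\mathcal G$ in the uniform norm, which at most doubles the error. By (3), the new error is at most
$$C\big(n^{-c}E+\varepsilon\sqrt{\ln n}+\varepsilon^{1/\gamma}E^{1-1/\gamma}\big).$$
As long as $E\ge n^\eta\varepsilon$, this is at most $n^{-c'}E$, with $c'=\frac12\min(c,\eta/\gamma)$. A bounded number of repetitions, starting from Lemma 1, proves the claim. □

#### 4.1.2. Second part: estimating the exponent

From now on $\hat g$ is given by Lemma 3 and $E=n^\eta\varepsilon$.

For the Laplace estimator take $1/s=\max(n^{-\theta_0},n^{2\eta}\varepsilon)$. Then $sE\le n^{-\eta}$ and $(s^{1+\alpha}/n)^{1/2}\le s^{-\beta}$. Apply Lemma 2 at $s,2s,\dots,(K+1)s$. For $K$ large it gives
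$$\hat\alpha_1-\alpha=O_{\mathbb P}\big(s^{-\beta}+n^{-\eta K}\big)=O_{\mathbb P}\big(n^{-\beta\min(\theta_0,\,\theta_1-2\eta)}\big).\tag{5}$$

**Lemma 4.** *Assume $\theta_2\ge\theta_1$ and* (H). *Let $u=n^{-\theta_2}$ and $h\asymp n^{-\eta}uE^{1/\gamma-1}$. For $K$ and $M$ large, the pair estimator at $s=1/u$ satisfies*
$$\hat\alpha_2-\alpha=O_{\mathbb P}(n^{C_1\eta}u^\beta),$$
*where $C_1$ does not depend on $\eta$.*

*Proof.* Let $1/u\le s\le(K+1)/u$, so that $sE\ge n^\eta$. By (3), $r$ oscillates by at most $Cn^{-\eta}u$ on each cube. The constant $C_1$ may increase from line to line.

*Mean.* With $q_x(v)=w(v)p(x,v-r(x))$,
$$\mathbb EU(s)=\sum_Q\iint_{Q^2}\int(q_x*\varphi_s)(q_{x'}*\varphi_s)\,dt\,dx\,dx'.$$
Let $\Psi=v_+^\alpha*\varphi$. By the vanishing moments, $\Psi$ and each of its derivatives are $O(\langle\tau\rangle^{\alpha-M})$. The Laplace transform of $\Psi$ is not identically zero, so by continuity $\|\Psi\|_2\ge c$ for $\alpha\in[0,A]$. Writing $\tau=s(t-r(x))$, we have
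$$(q_x*\varphi_s)(t)=s^{-\alpha}\big(b(x)\Psi(\tau)+e_1(x,\tau)+e_2(x,\tau)\big).$$

The term $e_1$ comes from $w(v+r)R(x,v)$. This function is supported in $[0,5E]$, and its $j$th derivative is $O(v^{\alpha+\beta-j})$ for $j\le J$. The term $e_2$ comes from $b\,v_+^\alpha(w(v+r)-1)$. This function vanishes for $v\le E$, and its $M$th derivative is $O(v^{\alpha-M})$. A direct bound for $|\tau|\le2$ and Taylor's formula for $\tau>2$ give
$$|e_1|\le Cs^{-\beta}\langle\tau\rangle^{\alpha+\beta-J}\mathbf 1_{|\tau|\le6sE},\qquad|e_2|\le C\langle\tau\rangle^{\alpha-M}\mathbf 1_{\tau\ge sE/2}.$$
For $M$ large, $\|e_2\|_2=O(u^\beta)$, and the scalar product of $e_1$ with any bounded translate of $\Psi$ is $O(u^\beta)$. By (H),
$$\|e_1\|_2^2\le Cu^{2\beta}(E/u)^{(2\alpha+2\beta+1-2J)_+}\ln n\le n^{C_1\eta}u^\beta .$$

Let $\Theta$ be the autocorrelation function of $\Psi$, and put
$$\Phi(s)=\sum_Q\iint_{Q^2}b(x)b(x')\,\Theta\big(s(r(x)-r(x'))\big)\,dx\,dx'.$$
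The derivatives of $\Theta$ are bounded and $\Theta(0)\ge c$. Hence $\Phi\asymp h^D$ and $|\Phi^{(j)}|\le C_jh^D(n^{-\eta}u)^j$ in our range of $s$. It follows that $\nabla_K\ln\Phi(1/u)=O(n^{-\eta K})$, while
$$\mathbb EU(s)=s^{-1-2\alpha}\,\Phi(s)\big(1+O(n^{C_1\eta}u^\beta)\big).\tag{6}$$

*Variance.* On the support of $w$, the density of $(X_i,V_i)$ is at most $CE^\alpha$. Since $|k_s|\le Cs\mathbf 1_{|v-v'|\le2/s}$, we have
$$\mathbb Ek_s^2\le Ch^DE^{1+2\alpha}s.$$
Let $\bar k(x,v)$ be the expectation of $k_s$ over its second argument. The decomposition above gives $\|q_{x'}*\varphi_s\|_2^2\le Cs^{-1-2\alpha}$. The inequalities of Minkowski and Young then give
$$\mathbb E\bar k^2\le CE^\alpha h^{2D}s^{-1-2\alpha}.$$
By Hoeffding's variance formula,
$$\frac{\operatorname{Var}U(s)}{(\mathbb EU(s))^2}\le C\frac{E^{1+2\alpha}}{n^2h^Du^{3+4\alpha}}+C\frac{E^\alpha}{nu^{1+2\alpha}}.$$
By (1), the first term is at most
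$$n^{C_1\eta}\frac{\varepsilon^{d+2\alpha-\kappa}}{n^2u^{d+2+4\alpha}}=n^{C_1\eta}u^{2\beta}.$$
The ratio of the second term to the first is at most $Cnh^Du^{1+\alpha}\le CnE^\kappa\varepsilon^{1+\alpha}\le n^{C_1\eta}$. Chebyshev's inequality and (6) finish the proof, once $K$ is large. □

#### 4.1.3. Conclusion

Use $\hat\alpha_2$ when $\kappa>2\beta+2\sigma$, and $\hat\alpha_1$ otherwise. Since $\eta$ is arbitrary, (5) and Lemma 4 give the first assertion. On a compact set where $\theta_1>\theta_0$, choose $2\eta\le\min(\theta_1-\theta_0)$. Then (5) gives the second assertion. □

The proof never uses that $f$ has total mass one. It remains valid if some observations are discarded and the others have a sub-probability density of the form in Definition 3.

### 4.2. Proof of Theorem 2

We construct functions $f$ of mass $2+o(1)$ whose normalizations belong to the required classes. A Poisson process of intensity $nf$ has at least $n$ points with probability tending to one. On that event, $n$ of its points chosen at random form a sample from the normalized density. It therefore suffices to exhibit two mixtures of such Poisson laws whose total variation distance tends to zero.

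#### 4.2.1. First part: two profiles

Let $p_0(v)=v^\alpha\mathbf 1_{(0,v_0)}(v)$, with $v_0>1$ chosen to give mass $2$. Define $u$ by $u^\beta=C_0\Delta$, with $C_0$ large. Given an integer $M$, put
$$\phi(v)=(v^{\alpha+\Delta}-v^\alpha)\chi_0(v)\mathbf 1_{v>0}+\phi_*(v),\qquad p_1=p_0+u^\alpha\phi(\cdot/u).$$
Here $\phi_*$ is a linear combination of $M$ fixed functions in $\mathcal C_c^\infty(2,3)$, with coefficients $O(\Delta)$, chosen so that the moments of $\phi$ of order less than $M$ vanish. Thus
$$|\hat\phi(\omega)|\le C\Delta\min(1,|\omega|^M),\qquad\int_0^\infty\phi^2v^{-\alpha}\,dv\le C\Delta^2.\tag{7}$$

The function $p_1(v)-u^{-\Delta}v^{\alpha+\Delta}$ vanishes on $(0,u]$. On $[u,1]$ its $j$th derivative is bounded by
$$C_j\Delta\big(1+\ln(v/u)\big)v^{\alpha-j}\le (C_j'/C_0)\,v^{\alpha+\Delta+\beta-j}.$$
Moreover $u^{-\Delta}\to1$. So, after normalization, $p_1$ satisfies the conditions of $\mathcal F_{\alpha+\Delta}$ with room to spare, and $p_0$ satisfies those of $\mathcal F_\alpha$. For $0<v'\le v\le1$, both profiles obey
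$$p(v)\le Cv^\alpha,\qquad|p^{(j)}(v)|\le C_jv^{-j}p(v),\qquad p(v')\le C(v'/v)^\alpha p(v).\tag{8}$$

With $g=0$, the squared Hellinger distance between the two Poisson laws is at most
$$n\int(p_1-p_0)^2/p_0\le Cn\Delta^2u^{1+\alpha}.$$
This tends to zero if $\Delta=o(n^{-\beta\theta_0})$. It remains to treat $\Delta=n^{-\beta\theta-\eta}$ with $\theta=\max(\theta_1,\theta_2)$.

#### 4.2.2. Second part: a random frontier

Set $\zeta=\eta/(2\beta+d+1+2\alpha)$ and
$$\delta=n^{-\theta_1-\zeta},\qquad h\asymp\delta^{1/\gamma}\ln^3n,\qquad\rho=(\delta\ln^3n)^{1/(1+\beta)},\qquad t=u/\delta,$$
with $1/h$ an integer. Then $t\le Cn^{-\zeta}$. By the definition of $\theta_1$,
$$\lambda:=nh^D\delta^{1+\alpha}\ \le\ \lambda':=\lambda(\rho/\delta)^{(\alpha-1)_+}\ln n\ \longrightarrow\ 0.\tag{9}$$

Cut $I$ into cubes $Q_j$ with side $h$ and centers $x_j$, and write $z_j=(x-x_j)/h$. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]^D$ and supported in $(-1,1)^D$. Define
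$$g(x)=\delta\sum_j\chi(z_j)\big(\ell_j(z_j)-3N_j\big).$$
All the random variables here are independent. Each $\ell_j$ is an affine function whose $d$ coefficients have a fixed smooth density supported in $[-1/d,1/d]$, so that $|\ell_j|\le1$ on $[-1,1]^D$. Each $N_j$ takes the value $k$ with probability $\pi_k\propto2^{-k}$, for $0\le k\le k_n=\lceil\ln^2n\rceil$. For every realization, the Hölder norm of $g$ is $o(1)$ and $\|g\|_\infty=o(\rho^{1+\beta})$.

For $B\subset I$ put
$$f_{B,g}(x,y)=p_{\mathbf 1_B(x)}\big(y-g(x)\chi_0(y/\rho)\big).$$
In the variable $v=y-g(x)$, the cutoff changes nothing for $v\le\rho/2$. For $\rho/2\le v\le1$, it changes the $j$th derivative by $O(\|g\|_\infty v^{\alpha-1-j})=o(v^{\alpha+\beta-j})$. Hence the normalizations of $f_{\emptyset,g}$ and $f_{I,g}$ belong to $\mathcal F_\alpha$ and $\mathcal F_{\alpha+\Delta}$ respectively.

Let $\mathbb P_B$ be the Poisson law of intensity $nf_{B,g}$, averaged over $g$. Color the cubes with $2^D$ colors so that the functions $\chi(z_j)$ of any one color have disjoint supports. By the triangle inequality it suffices to compare $\mathbb P_B$ with $\mathbb P_{B'}$, where $B$ is a union of color classes and $B'$ contains one more class.

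Condition on the variables of all the other colors. Both laws become products over the columns above the sets $\{\chi(z_j)>0\}$ of the new color, times a common factor. Let $P$ and $P'$ be the two laws in one column. The squared Hellinger distance $\mathsf H^2$ is subadditive over products, so it is enough to prove, uniformly,
$$\mathsf H^2(P,P')=o(h^D).\tag{10}$$

#### 4.2.3. Third part: one column

Drop the index $j$, and let $P_k,P_k'$ be the laws given $N=k$. Put $\delta_z=\delta\chi(z)$. Given $N=k$, we can write
$$g=g_*+\delta_z(2+\ell(z)),$$
with $g_*$ deterministic. Our reference law is the Poisson law of intensity $\mu=nf_{B,g_*}$ in the column. We denote probability and expectation under it by $\mathbb P_*$ and $\mathbb E_*$.

Use coordinates $(z,\xi)$, with $y=g_*(x)+\delta_z\xi$, and write $\mu=\int\mu_z\,dz$. All the intensities coincide for $y\ge2\rho$, so we discard that region. By (8), $\mu_z$ has density at most $C\lambda\chi(z)^{1+\alpha}\xi^\alpha$ on $0<\xi\le3\rho/\delta_z$. Hence
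$$\int\langle\xi\rangle^{-2}\,d\mu_z\le C\lambda'.\tag{11}$$

Say that a family $(F(l))_{|l|\le1}$ in a complex Hilbert space is *dominated* by a nonnegative $a\in L^2(\mathbb R)$ if there is a linear contraction $T$, defined on $L^2(\mathbb R)$, such that
$$F(l)=T\big(\omega\mapsto a(\omega)e^{i\omega l}\big).$$
Domination passes to larger weights. A sum of families dominated by $a_1$ and $a_2$ is dominated by $2(a_1+a_2)$.

Write $f_{B,g}/f_{B,g_*}=1+F_z(\ell(z))$ and $f_{B',g}/f_{B,g_*}=1+F'_z(\ell(z))$. We claim that, in $L^2(\mu_z)$, both $F_z$ and $F_z'$ are dominated by $a$, and $F_z'-F_z$ is dominated by $a'$, where
$$a(\omega)=C\big(\sqrt\lambda\,\langle\omega\rangle^{-1-\alpha}+\langle\omega\rangle^{-M}\big),\qquad a'(\omega)=C\sqrt\lambda\,t^{1+\alpha}|\hat\phi(t\omega)|.\tag{12}$$

To see this, let $p$ be the profile at $x$, let $c_y=\chi_0(y/\rho)$, and let $y_*=y-g_*c_y=(1+o(1))\delta_z\xi$. Then
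$$F_z(l)=\frac{p(y_*-\delta_z(2+l)c_y)}{p(y_*)}-1.$$
We split it into a smooth part and a singular part.

*The smooth part* equals $F_z$ for $\xi>8$ and $-1$ for $\xi\le8$. By (8), it and each of its derivatives in $l$ are $O(\langle\xi\rangle^{-1})$ for $|l|\le3/2$. Multiply it by a smooth cutoff in $l$ and take the Fourier transform in $l$. For $|l|\le1$ it then equals $\int\hat F(\omega)e^{i\omega l}\,d\omega$, where $\|\hat F(\omega)\|\le C\langle\omega\rangle^{-M-1}$ by (11). The map $\psi\mapsto\int\hat F(\omega)\langle\omega\rangle^M\psi(\omega)\,d\omega$ is bounded on $L^2(\mathbb R)$. So this part is dominated by $C\langle\omega\rangle^{-M}$.

*The singular part* is $m(\xi)G(\xi-2-l)$, where
$$m(\xi)=\mathbf 1_{[1,8]}(\xi)\frac{p(\delta_z)}{p(\delta_z\xi)}\le C,\qquad G(v)=\frac{p(\delta_zv)}{p(\delta_z)}\chi_0(v/8).$$
By (8), $|G^{(j)}(v)|\le C_jv^{\alpha-j}$ on $(0,16]$. Splitting smoothly at $v=1/|\omega|$ and integrating by parts gives $|\hat G(\omega)|\le C\langle\omega\rangle^{-1-\alpha}$. By Plancherel's theorem, this part is dominated by $C\sqrt\lambda\,\langle\omega\rangle^{-1-\alpha}$.

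Outside $Q_j$ we have $F_z'=F_z$. Above $Q_j$, the only change is that the numerator of $G$ uses $p_1$ instead of $p_0$, and the same bounds apply. There,
$$F_z'(l)-F_z(l)=\mathbf 1_{[1,8]}(\xi)\,\xi^{-\alpha}\,t^\alpha\phi\big((\xi-2-l)/t\big).$$
Plancherel's theorem gives the weight $a'$, which proves the claim.

**Lemma 5.** *Let $\mathcal L,\mathcal L'$ be the densities of $P_k,P_k'$ with respect to the reference law. If $M>D$, then*
$$\mathbb E_*(\mathcal L'-\mathcal L)^2\le C\int a'(\omega)^2a(\omega)^2\langle\omega\rangle^{-D}\,d\omega.$$

By (7), $\int|\hat\phi(t\omega)|^2\langle\omega\rangle^{-q}\,d\omega\le C\Delta^2t^{q-1}$ for $1<q<2M+1$. Taking $q=2+2\alpha+D$ and $q=2M$, we obtain, for $M$ large,
$$\mathbb E_*(\mathcal L'-\mathcal L)^2\le C\Delta^2\lambda^2t^{d+2+4\alpha}+Ct^M.\tag{13}$$

#### 4.2.4. Conclusion

To pass from (13) to a Hellinger bound, we need a lower bound on the mixture density. The component $P_{k+1}$ provides it.

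Its frontier is $g_*+\delta_z(\ell-1)\le g_*$. Given $\ell$, let $\mu_+$ be its intensity, and write $d\mu_+=(1+F_+)\,d\mu$ on $\{\xi>0\}$. By (8), we have $1+F_+\ge c$, and $|F_+|\le C/\xi$ for $\xi>8$. Also $\mu_+(\xi\le8)\le C\lambda$. For every $q\ge1$, the density of the absolutely continuous part of this Poisson law has, under $\mathbb P_*$, a moment of order $-q$ equal to
$$\exp\Big(q\mu_+(\xi\le0)+\int\big((1+F_+)^{-q}-1+qF_+\big)\,d\mu\Big)\le e^{C_q\lambda'}.$$
By Jensen's inequality, the same bound holds for the average $\mathcal L_+$ of these densities over $\ell$. Hence
$$\mathbb P_*(\mathcal L_+<n^{-\zeta})\le C_qn^{-q\zeta}.\tag{14}$$

Put $W_k=P_k+P_k'+P_{k+1}$, omitting the last term when $k=k_n$. Since $\pi_k=2\pi_{k+1}$, we have $\sum_k\pi_kW_k\le3(P+P')$. By the Cauchy–Schwarz inequality,
$$\mathsf H^2(P,P')\le\int\frac{(dP'-dP)^2}{dP+dP'}\le3\sum_k\pi_k\int\frac{(dP_k'-dP_k)^2}{dW_k}.$$
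The term $k=k_n$ is $O(2^{-k_n})$. For $k<k_n$, the integral is at most
$$\mathbb E_*\min\Big(|\mathcal L'-\mathcal L|,\frac{(\mathcal L'-\mathcal L)^2}{\mathcal L_+}\Big)\le(n^\zeta+1)\,\mathbb E_*(\mathcal L'-\mathcal L)^2+\mathbb P_*(\mathcal L_+<n^{-\zeta}).$$
Take $M$ and $q$ large in (13) and (14). We find
$$h^{-D}\,\mathsf H^2(P,P')\le n^{2+\zeta+o(1)}\,\delta^{\kappa-d-2\alpha}\,u^{d+2+4\alpha+2\beta}+o(1).$$
Since $u\le Cn^{-\theta_2-\eta/\beta}$, identity (1) bounds the first term by $n^{\zeta(d+1+2\alpha)-2\eta+o(1)}$, which tends to zero. This proves (10) and Theorem 2. □

Finally, take $B=\emptyset$, $g_*=0$ and $l=-1$ in a single column. By (9) and (11), $\int F^2\,d\mu\to0$. So the frontiers $0$ and $\delta\chi(z)$ cannot be distinguished. As $\zeta$ is arbitrarily small, the exponent $\theta_1$ of Lemma 3 is optimal, as claimed in Section 3.3.

### 4.3. Proof of Theorem 3

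*Upper bound.* In a separate block, select the observation with the smallest last coordinate. The support contains a ball of radius $1/L$ tangent at a lowest point. So, w.h.p., the selected observation lies within $o(1)$ of the minimal height of $S$. Its nearest boundary point is then at distance $o(1)$. The inner normal there is within $o(1)$ of the vertical, because the inner tangent ball cannot go below the minimal height.

By the rolling condition, there is $\tau=\tau(d,L)>0$ with the following properties. In the box $[-\tau,\tau]^D\times[-3\tau,3\tau]$ centered at the selected observation, $S$ is the epigraph of a function $g$ with $|g|\le\tau/2$ and bounded $\mathcal C^2$ norm. In this box the signed distance to $\partial S$ has a uniformly Lipschitz gradient and a vertical derivative at least $1/2$.

It follows that $d((x,g(x)+v),\partial S)/v$ is Lipschitz in $v$ and bounded away from zero. Therefore $f(x,g(x)+v)/v^\alpha$ is Lipschitz in $v$ and lies between positive constants. Discard the observations outside the box and rescale by $2\tau$. Section 4.1 now applies with $\beta=1$, $\gamma=2$, $J=1$ and a larger $L$.

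For these values, (H) is automatic unless $\theta_2>\theta_1$, in which case it reads $2\alpha(\theta_2/\theta_1-1)\le1$. We have
$$\frac{\theta_2}{\theta_1}-1=\frac{d-3-2\max(\alpha,1)}{2(d+4+4\alpha)}.$$
So (H) holds for $\alpha\le1$, and follows from (4) for $\alpha>1$. For $d=21$, condition (4) reads $2\alpha^2-14\alpha+25\ge0$, which is always true. This implies (4) for smaller $d$.

*Lower bound.* Repeat Section 4.2 with $I$ replaced by the unit sphere, where $(x,y)$ represents the point $(1-y)x$. Let the $Q_j$ be the Voronoi cells of a maximal $h$-separated set $\{x_j\}$. Near $x_j$, let $z_j$ be the projection of $(x-x_j)/(2h)$ on the tangent plane. A bounded number of colors still suffices.

Take Lebesgue intensity $Cn\max(1-y,\frac12)^{-D}f_{B,g}$, with $C$ large enough for the total mass to exceed $2n$. Near the boundary this is $Cnf_{B,g}$ in the coordinates $(x,y)$, so all the distance estimates persist.

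It remains to check that the normalized densities belong to the classes. Since $g$ is $o(1)$ in $\mathcal C^2$, balls of radius $1/2$ roll on both sides of the boundary. Let $\alpha'$ be $\alpha$ or $\alpha+\Delta$, let $p$ be the corresponding profile, and put $v_g=y-g\chi_0(y/\rho)$. For $y\le1/2$,
$$\frac{p(v_g)}{d(\cdot,\partial S)^{\alpha'}}=\frac{p(v_g)}{v_g^{\alpha'}}\Big(\frac{v_g}{y-g}\Big)^{\alpha'}\Big(\frac{y-g}{d(\cdot,\partial S)}\Big)^{\alpha'}.$$
Each factor is bounded above and below, and each is Lipschitz:

- The first has Lipschitz constant $O(\Delta/u)=O(1/C_0)$.
- The second has Lipschitz constant $O(\|g\|_\infty/\rho^2+\|\nabla g\|_\infty/\rho)=o(1)$.
- The ratio in the third is the average of the normal derivative of $y-g$ along the normal segment to $\partial S$, which is uniformly Lipschitz.

For $y\ge1/4$, both $v_g=y$ and the distance to $\partial S$ are Lipschitz and bounded below. The normalized densities thus belong to $\mathcal S_{\alpha'}$ once $L\ge L_0(d,A)$. □

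### 4.4. Proof of useful lemmas

*Proof of Lemma 1.* Cut $I$ into $m^D$ equal cubes. Call $\tilde g\in\mathcal G$ *$m$-admissible* if no observation lies below its graph and every cube contains some $X_i$ with $Y_i\le\tilde g(X_i)+m^{-\gamma}$. Let $\hat g$ be $m$-admissible for the largest possible $m$.

For large $m$, the layer of thickness $m^{-\gamma}$ above $g$ and over one cube has probability at least $cm^{-\gamma(\kappa+1+\alpha)}$. By a union bound, $g$ is w.h.p. $m_0$-admissible for an $m_0$ with $m_0^{-\gamma}\asymp(\ln n/n)^{1/(\kappa+1+\alpha)}$. On this event $m\ge m_0$.

Every point of $I$ then lies within $C/m_0$ of a point where $r\ge-m_0^{-\gamma}$, and within $C/m_0$ of a point where $r\le m_0^{-\gamma}$. By (3),
$$\|r\|_\infty\le m_0^{-\gamma}+Cm_0^{-1}\|r\|_\infty^{1-1/\gamma}.$$
Hence $\|r\|_\infty\le Cm_0^{-\gamma}$. □

*Proof of Lemma 2.* The residual $V_i$ is the true depth plus $r(X_i)$. Integrating first in the depth gives
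$$\mathbb ET_Q(s)=\Gamma(1+\alpha)\,s^{-1-\alpha}\Big(\int_Qb\,e^{-sr}\Big)\big(1+O(s^{-\beta})\big).$$
The summands of $nT_Q(s)$ lie in $[0,e^{1/4}]$. Bernstein's inequality therefore gives $T_Q(s)/\mathbb ET_Q(s)=1+O(\Xi)$ with the stated probability.

For complex $s$ with $|s|\le1/(2E)$, the ratio $\int_Qbe^{-sr}/\int_Qb$ lies within $e^{1/2}-1$ of $1$. Its logarithm is thus analytic and bounded by $2$ on that disc. Its derivative at $0$ is $-\int_Qbr/\int_Qb$. Cauchy's estimates bound the Taylor coefficients. □

*Proof of Lemma 5.* The Poisson law of intensity $(1+F)\mu$ has density $\mathcal E(F)=e^{-\int Fd\mu}\prod(1+F)$, the product being over the points of the process. The Poisson generating functional [12] gives
$$\mathbb E_*\,\mathcal E(F)\mathcal E(G)=\exp\int FG\,d\mu.$$
Expanding the exponential,
$$\mathbb E_*(\mathcal L'-\mathcal L)^2=\sum_{m\ge1}\frac1{m!}\big\|\mathbb E_\ell\big[F'^{\otimes m}-F^{\otimes m}\big]\big\|^2_{L^2(\mu^{\otimes m})}.$$

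Telescope the difference into $m$ tensor products. Each has one factor $F'-F$, which we may place first, and its other factors are $F$ or $F'$. Fix $z_1,\dots,z_m$. A tensor product of contractions is a contraction, so (12) applies. After integration in the $z_i$, the squared norm of the expectation of each product is at most
$$\iint a'(\omega_1)^2\prod_{i=2}^ma(\omega_i)^2\,\Big|\mathbb E_\ell\,e^{i\sum_j\omega_j\ell(z_j)}\Big|^2\,d\omega\,dz.$$

The coefficients of $\ell$ have smooth, compactly supported densities. Hence the characteristic function is at most
$$C\Big\langle\sum_j\omega_j\Big\rangle^{-M}\Big\langle\sum_j\omega_jz_j\Big\rangle^{-M},$$
with $C$ independent of $m$.

The second factor comes from the random slope. Integrating its square over $z_1\in[-1,1]^D$ gives at most $C\langle\omega_1\rangle^{-D}$. The other $z_i$ contribute at most $C^m$.

The first factor comes from the random height. Its square is at most $Ca(\sum_j\omega_j)^2$. The weight $a^2$ is even, decreasing in $|\omega|$ and has bounded integral, and $a(\omega/2)\le Ca(\omega)$. These properties give $a^2*a^2\le Ca^2$. Integration over $\omega_2,\dots,\omega_m$ therefore gives at most $C^ma(\omega_1)^2$.

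The $m$th term of the series is thus at most
$$\frac{m^2C^m}{m!}\int a'(\omega)^2a(\omega)^2\langle\omega\rangle^{-D}\,d\omega.$$
Summing over $m$ proves the lemma. □

## 5. Conclusion and perspective

On the classes considered here, the exponent $\alpha$ can be estimated with an error that is a negative power of $n$. The preliminary estimator $\tilde\alpha$ already achieves this, without (H). The factor $(\ln n/n)^{2/(d+1+2\alpha)}$ in Aaron's bound can therefore be evaluated from the data, up to a factor $1+o(1)$. Formula (2) gives the best possible power under (H).

Some questions remain open. Outside the interior of the first regime, we have not identified the factor $n^{o(1)}$. When (H) fails, the lower bound still holds but we do not know whether it is attained. A rough remainder deep in the boundary layer can then bias the pair statistic, and clusters of three or more observations may be needed. For the classes $\mathcal S_\alpha$ this can happen only if $\alpha>1$ and $d\ge22$. We have also not addressed adaptation to $\beta$ and $\gamma$, or the optimal estimation of $f_0$.
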